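\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\parindent=0pt
\baselineskip18pt
\parskip6pt

\title{Competitive search for a moving target: a proof from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two or more players race to find a hidden object that follows a time-varying Markov chain on finitely many states. The right to search is assigned in every period by a fixed lottery that gives each player positive probability. Duvocelle, Flesch, Shi and Vermeulen proved that a strategy profile in this game is a subgame perfect equilibrium if and only if it is greedy. We derive both implications from a single one-period inequality. The proof needs no separate argument that the game ends, no conditioning on the way it ends, and no computation of payoffs under one-shot deviations.\medskip

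\noindent
{\bf Keywords:} Search game; Random turns; Greedy strategy; Subgame perfect equilibrium.
\end{abstract}

\section{Introduction}

We revisit the search game of Duvocelle, Flesch, Shi and Vermeulen \cite{DFSV}. A hidden object travels over finitely many states according to a time-varying Markov chain. There are at least two players, and possibly countably many. In each period one of them is drawn, player $i$ with probability $q_i>0$, and inspects one state. The first to find the object wins. The main theorem of \cite{DFSV} says that a strategy profile is a subgame perfect equilibrium if and only if it is greedy, meaning that only the currently most likely states are ever inspected.

Our contribution is a simpler proof of this theorem. The key observation is that the payoff of a greedy player $i$ is at least a weighted average of $q_i$ and the infimum of his own payoffs over all subgames. This forces the infimum to be at least $q_i$. The same inequality shows that he gets \emph{strictly} more than $q_i$ wherever an opponent is not greedy. Since the numbers $q_i$ already sum to 1, both halves of the theorem follow by adding up payoffs.

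Section \ref{literature} compares this argument with earlier work. Section \ref{model} sets up the game and Section \ref{example} gives an example. The whole proof is in Section \ref{main}. Section \ref{extensions} comments on the assumptions, and Section \ref{conclusion} concludes.

\subsection{Related literature}\label{literature}

Pollock \cite{Pollock} studied a single searcher looking for a target that moves between two locations, and Nakai \cite{Nakai} studied two searchers competing for one object. Duvocelle, Flesch, Staudigl and Vermeulen \cite{DFStV} let two players search for a moving object in alternating turns, in which case optimal strategies need not exist. For a recent account of competitive search, see Alpern and Broom \cite{AB}.

The closest work is \cite{DFSV}, which contains the only earlier proof of the theorem that we know. We refer to its arXiv version of August 2020. That proof has four parts.
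\begin{itemize}
\item[(a)] If some player is greedy, the object is found almost surely.
\item[(b)] Given that the object is found at a particular history, a greedy player $i$ is the finder with conditional probability at least $q_i$. Together with (a), this shows that greedy play guarantees $q_i$.
\item[(c)] The guarantees sum to 1, so greedy profiles are subgame perfect.
\item[(d)] For the converse, the payoff of a non-greedy player is expanded with and without a one-shot deviation, and the two expressions are compared. This uses the fact, obtainable from the guarantees, that all his continuation payoffs in a subgame perfect equilibrium equal $q_i$.
\end{itemize}
The guarantee $q_i$ and the short argument (c) are due to \cite{DFSV}, and we keep them. We replace (a), (b) and the computation in (d) by inequality \eqref{key} below. For the converse, we look at what a non-greedy move offers to the \emph{other} players, so we never have to evaluate what it costs the player who makes it.

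The tools are elementary and have precedents. Bounding a function in terms of its own infimum is a form of the usual contraction argument of dynamic programming, as in Shapley \cite{Shapley}. Peres, Schramm, Sheffield and Wilson \cite[Theorem 2.1]{PSSW} solve finite two-player random-turn selection games by matching the guarantees of the two players, and they too use that a mistake benefits an opponent who plays optimally. No result of any cited paper is used in our proof.

\subsection{The Model}\label{model}

\textbf{The Game.} The model is that of \cite{DFSV}. The position of the object is an unobserved Markov chain on $S=\{1,\ldots,n\}$ with initial distribution $\pi$ and transition matrices $P_1,P_2,\ldots$. The player set $I$ is finite or countably infinite, with $|I|\geq2$. Each player $i$ has a weight $q_i>0$, and $\sum_{i\in I}q_i=1$. These data are commonly known. In every period an active player is drawn according to the weights, independently of the past and of the object, and he publicly searches one state. If the object is there, he wins and play stops. If not, the object makes a transition and a new period begins.

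The condition $|I|\geq 2$ is implicit in \cite{DFSV}, where the players compete and the proof uses $q_i<1$. The theorem is false without it; see Section \ref{breaks}.

\textbf{Actions \& Histories.} A history at period $t$ is a list $h=(s_1,\ldots,s_{t-1})$ of states searched without success. Let $H$ be the set of histories that can occur, that is, those lists whose searches have a positive probability of all failing. It includes the empty list. Let $z_h(s)$ be the conditional probability, given $h\in H$, that the object is now in state $s$. As $z_h$ is a probability vector,
\[
m_h:=\max_{s\in S}z_h(s)\;\geq\;\frac1n .
\]
One may also admit the impossible histories by assigning beliefs $z_h$ to them. The proof is then the same, word for word.

\textbf{Strategies.} A strategy $\sigma_i$ assigns to each $h\in H$ a distribution $\sigma_i(h)$ on $S$, which player $i$ uses if he is active at $h$. He is \emph{greedy at $h$} if $\sigma_i(h)$ is concentrated on the states $s$ with $z_h(s)=m_h$. His strategy is \emph{greedy} if this holds at every history, and a profile $\sigma=(\sigma_i)_{i\in I}$ is greedy if all its strategies are. Greedy strategies exist because $S$ is finite.

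\textbf{Winning probabilities.} The payoff $u_i(\sigma)(h)$ is the probability that player $i$ wins when $\sigma$ is played from $h$ onward, evaluated before the active player at $h$ is drawn. There is at most one winner, so $\sum_{i\in I}u_i(\sigma)(h)\leq1$.

\textbf{Subgame perfect equilibrium.} A profile $\sigma$ is an \emph{equilibrium at $h$} if $u_i(\sigma)(h)\geq u_i(\sigma_i',\sigma_{-i})(h)$ for all players $i$ and all strategies $\sigma'_i$. It is a \emph{subgame perfect equilibrium} if it is an equilibrium at every $h\in H$.

\subsection{An illustrative example}\label{example}

Take two players and two states. In each period, independently of the past, the object is in state 1 with probability $\frac23$. The greedy action is thus always state 1.

\textbf{Case 1.} Both players are greedy. The payoff $v$ of player 1 is the same at all histories and satisfies $v=\frac23q_1+\frac13v$. It is a weighted average of $q_1$ and itself, so $v=q_1$.

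\textbf{Case 2.} Player 2 changes his action to state 2, in the first period only. The chance that player 1 wins in that period is still $\frac23q_1$, but the chance that play continues rises from $\frac13$ to $\frac13+\frac13q_2$. Hence player 1 gets $q_1+\frac13q_1q_2>q_1$.

\section{Greedy strategies and Subgame perfect equilibria}\label{main}

We first show that the two effects seen in the example occur in general, and then deduce the theorem.

\begin{prop}\label{guarantee}
Let $\sigma$ be a strategy profile in which $\sigma_i$ is greedy. Then $u_i(\sigma)(h)\geq q_i$ for every $h\in H$, with strict inequality if some player is not greedy at $h$.
\end{prop}

\textsc{Proof.} Put $v=\inf_{h\in H}u_i(\sigma)(h)\geq0$, and let $r_h$ be the probability under $\sigma$ that the search at $h$ fails. No action succeeds with probability above $m_h$, so $r_h\geq1-m_h$. Player $i$ wins at once with probability $m_hq_i$, and after any failed search his payoff is at least $v$. Therefore
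\begin{equation}\label{key}
u_i(\sigma)(h)\;\geq\;m_hq_i+r_hv\;\geq\;m_hq_i+(1-m_h)v .
\end{equation}
If $v<q_i$, then, as $m_h\geq 1/n$, the right-hand side is at least $v+(q_i-v)/n$ for every $h$, contrary to the definition of $v$. So $v\geq q_i>0$.

If some player is not greedy at $h$, then $r_h>1-m_h$, because he is active with positive probability. Then \eqref{key} gives $u_i(\sigma)(h)\geq(m_h+r_h)q_i>q_i$. \qed

\begin{theorem}[Duvocelle, Flesch, Shi and Vermeulen]\label{characterization}
In the game of Section \ref{model}, with finitely many states and at least two players, a strategy profile is a subgame perfect equilibrium if and only if it is greedy.
\end{theorem}

\textsc{Proof.} Fix a profile $\sigma$ and a history $h$. It suffices to prove two statements.

\textsc{Step 1.} If $\sigma$ is greedy, then it is an equilibrium at $h$.

\textsc{Proof of Step 1.} However player $i$ deviates, each player $j\neq i$ gets at least $q_j$ by Proposition \ref{guarantee}. This leaves player $i$ at most $1-\sum_{j\neq i}q_j=q_i$, which $\sigma_i$ already guarantees him.

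\textsc{Step 2.} If $\sigma$ is an equilibrium at $h$, then all players are greedy at $h$.

\textsc{Proof of Step 2.} Suppose player $j$ is not greedy at $h$. By Proposition \ref{guarantee}, a unilateral switch to a greedy strategy gives any player $i$ at least $q_i$, and more than $q_i$ if $i\neq j$. His equilibrium payoff is at least as large. Since there is a player $i\neq j$, we get $\sum_{i\in I}u_i(\sigma)(h)>\sum_{i\in I}q_i=1$, which is impossible. \qed

\section{Extensions \& Variations}\label{extensions}

The following remarks describe the reach of the argument. They are not needed for the theorem.

\subsection{Extensions where the proof still applies}

$\bullet$ \textbf{Overlooking.} The proof uses only that the success probability of a search is determined by the history and the chosen state, and that its maximum $m_h$ over the states is bounded away from 0. Suppose that a search in state $s$ misses an object that is present with probability $\delta_s<1$, and call an action greedy if it maximizes $(1-\delta_s)z_h(s)$. Then Section \ref{main} applies with $\min_s(1-\delta_s)/n$ in place of $1/n$. This extension was noted in \cite{DFSV}.

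$\bullet$ \textbf{Nash equilibria.} Step 2 needs the equilibrium property at only one history. A Nash equilibrium is an equilibrium at every history $h$ that it reaches with positive probability, since a profitable deviation at $h$, used only from $h$ onward, would be profitable in the whole game. Hence in every Nash equilibrium all players are greedy at all such histories.

\subsection{A variation where the theorem breaks down}\label{breaks}

$\bullet$ \textbf{A single player.} If $|I|=1$, Proposition \ref{guarantee} and Step 1 remain valid, but Step 2 does not. Let the object move as in Section \ref{example}. A lone player who always searches state 2 wins with probability 1 from every history. His strategy is subgame perfect, although it is nowhere greedy.

\section{Conclusion}\label{conclusion}

We gave a short proof of the characterization in \cite{DFSV} of subgame perfect equilibria, for finitely many states and at least two players with fixed positive probabilities of being active. One inequality shows that a greedy player secures his share $q_i$, and exceeds it wherever an opponent is not greedy. The shares sum to 1, so no deviation from a greedy profile pays, and no other profile is subgame perfect.

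\end{document}
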